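# Sharp Training Cost of Residual-Weighted Physics-Informed Neural Networks Solving the Allen–Cahn Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting collocation points by their current residual is a common way to train physics-informed neural networks (PINNs) on problems with thin interfaces. We determine how much it helps. We consider the Allen–Cahn equation with an interface of width $\varepsilon$ that fills a fraction $\omega$ of the domain, and a random Fourier feature network whose kernel has high Sobolev order $s$. To reach a fixed relative error, gradient descent on the standard loss needs $\Theta(\varepsilon^{-2s})$ steps. With Residuals-RAE weights, the same learning rate and gradient clipping, it needs $\Theta(\omega\varepsilon^{-2s})$ steps. No choice of nonnegative weights with bounded mean does better by more than a constant factor, even if it uses the exact solution. The gain is therefore of order $1/\varepsilon$ for an interface and $1/\varepsilon^{d}$ for a small nucleus in dimension $d$. The result holds for the nonconvex loss, on any fixed time interval, with polynomially many neurons and Latin hypercube points. Convergence of the optimizer is not assumed.

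## 1. Introduction

Neural networks are now widely used as trial functions for partial differential equations. A PINN [1] is trained by minimizing the mean squared residual of the equation at collocation points. Phase field models are a well-known difficulty for this method, because the important part of the residual lies in a thin layer that contributes little to the mean.

The usual remedy is to emphasize points where the residual is large. Examples are self-adaptive weights [3], residual-based attention [4], convolution weighting [5] and residual-based resampling [6]. Zhang et al. [2] use the Residuals-RAE rule for the Allen–Cahn and Cahn–Hilliard equations. This rule normalizes the absolute residuals, averages them over nearest neighbours and over past iterations, and freezes the resulting weights during each gradient step. In several of their experiments it lowers the error by an order of magnitude or more.

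The error of a PINN is commonly divided into approximation, generalization and optimization errors. The first two have been studied extensively [7, 8], and the estimates of [2] are of this type. They assume that the optimizer converges and bound the error by the final loss. Such estimates have the same form with and without weights, so they cannot explain why weights help.

Less is known about the optimization error. Kernel analysis attributes the slow learning of fine scales to spectral bias [9]. For the unweighted loss, Sirignano, Spiliopoulos and Cohen [10] prove convergence for a class of semilinear equations as width and training time tend to infinity. For residual weights, Toscano et al. [11] give a variational interpretation and Si and Yan [5] a primal–dual one. For linear systems, Steinerberger [12] shows that selecting equations according to a power of their residual improves the convergence bound of the randomized Kaczmarz method. We know of no earlier result that determines the gain from residual weights for a nonlinear equation, or compares it with the best possible weights.

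In this work we answer both questions for a random feature network. The number of steps needed to reach a fixed relative $L^2$ error is as follows (Theorem 3.1).

| Weights | Number of steps |
|---|---|
| uniform | $\Theta(\varepsilon^{-2s})$ |
| Residuals-RAE | $\Theta(\omega\varepsilon^{-2s})$ |
| any nonnegative weights of bounded mean | at least $c\,\omega\varepsilon^{-2s}$ |

The proof shows that Residuals-RAE follows the gradient flow of the cubed residual, at a speed inversely proportional to the mean absolute residual. The link between residual weights and a change of objective is known; see [11]. The gain survives only if the mean residual remains of order $\omega$, although every gradient step changes the network on the whole domain. The energy inequality gives only the bound $\omega^{1/3}$. Our main estimate shows that the residual stays concentrated, which gives the sharp order. Its division into good and bad balls and its point selection argument are borrowed from partial regularity theory, for instance [16]. The lower bound for arbitrary weights adapts the norm growth argument for the perceptron [15].

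Our setting differs from the experiments of [2]. The hidden layer consists of fixed Fourier features [13], the initial and periodic conditions hold exactly, and the optimizer is clipped gradient descent. Networks with a fixed hidden layer are applied to phase field models in [14]. The weight rule itself is that of [2]. The result is asymptotic, and the thresholds on smoothness, width and sample size are far from optimized.

The paper is arranged as follows. Section 2 describes the network and the training schemes. Section 3 states and proves the main theorem, and Section 4 concludes. The appendices contain standard tools and the proofs of three lemmas.

## 2. Preliminaries on Weighted Training of Physics-Informed Neural Networks

### 2.1. Setup and notation

Let $d\ge1$, $D=(\mathbb R/2\pi\mathbb Z)^d$, $\Omega=D\times[0,T]$ and $0<\varepsilon\le1$. We write $\operatorname{avg}$ for the mean over $\Omega$. Let $u^*$ solve
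$$R[u]:=u_t-\varepsilon^2\Delta u+f(u)=0,\qquad u(\cdot,0)=\psi. \tag{2.1}$$
The function $f$ is smooth and $f''$ has compact support. This includes $u^3-u$ modified outside $[-2,2]$, which does not change $u^*$ when $|\psi|\le1$. The linearization is $R'_uw=w_t-\varepsilon^2\Delta w+f'(u)w$.

The interface is a nonempty closed set $\Gamma\subset D$. Put
$$d_\Gamma=\operatorname{dist}(\cdot,\Gamma)/\varepsilon,\qquad \omega=|\{d_\Gamma\le1\}|/|D|.$$
Both $\Gamma$ and $\psi$ may depend on $\varepsilon$.

**Assumption I1 (layer structure).** We have $|\psi|\le C_0$ and $|f(\psi)|\le C_0e^{-c_0d_\Gamma}$. For $|\alpha|\ge1$, we have $\varepsilon^{|\alpha|}|\partial^\alpha\psi|\le C_\alpha e^{-c_0d_\Gamma}$.

**Assumption I2 (the layer is not at rest).** We have $\operatorname{avg}|\varepsilon\nabla R[\psi]|^2\ge c_0\omega$.

Fix an even integer $s\ge24(d+2)$ and a number $\beta\in(0,1]$. Constants $c,C$ depend only on $d,s,\beta,T,f$ and the constants in I1–I2. Constants $C'$ may also depend on the degree $J$ and the accuracies $\delta,\delta_1$ introduced below. Neither kind depends on $\varepsilon$, $\Gamma$ or the learning rate.

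### 2.2. Network architecture

For a function of time, let $|w|_p=\|w'\|_{L^p(0,T)}$. Let $\mathcal P$ be the space of polynomials of degree at most $J$ that vanish at $0$. Let $P_1,\dots,P_J$ be a basis of $\mathcal P$ that is orthonormal for $|\cdot|_2$. Draw $k_1,\dots,k_W\in\mathbb Z^d$ independently from the probability law $\mu_k=Z^{-1}(1+|k|^2)^{-s}$. The network is
$$u_\theta=\psi+\frac1{\sqrt W}\sum_{j=1}^J\sum_{l=1}^WP_j(t)\big(\theta_{jl}\cos k_l\cdot x+\theta'_{jl}\sin k_l\cdot x\big).$$
Its limiting kernel has the native space $H=H^s(D;\mathcal P)$, with norm
$$\|v\|_K^2=\sum_k\mu_k^{-1}|\mathcal F_kv|_2^2,$$
where $\mathcal F_k$ denotes the spatial Fourier coefficient. Sobolev embedding gives
$$\|v\|_{C^3(\Omega)}\le C'\|v\|_K. \tag{2.2}$$

### 2.3. Physics-informed training

Let $(x_i,t_i)_{i\le M}$ be a Latin hypercube sample of $\Omega$. Training starts from $\theta_0=0$ and takes the steps
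$$\theta_{n+1}=\theta_n-\eta_n\nabla\mathcal L_n(\theta_n),\qquad \mathcal L_n(\theta)=\frac1{2M}\sum_{i=1}^M\lambda_n^{(i)}R[u_\theta](x_i,t_i)^2 .$$
Write $u_n=u_{\theta_n}$, $v_n=u_n-\psi$ and $r_n=R[u_n]$. In particular $r_0=R[\psi]$. The training cost is
$$n_\delta=\min\big\{n:\ \|u_n-u^*\|_{L^2(\Omega)}\le\delta\|\psi-u^*\|_{L^2(\Omega)}\big\}.$$

Fix a learning rate $\eta$. *Standard training* has $\lambda_n^{(i)}=1$ and $\eta_n=\eta$. A scheme is *admissible* if
$$0\le\eta_n\le\eta,\qquad \lambda_n^{(i)}\ge0,\qquad M^{-1}\textstyle\sum_i\lambda_n^{(i)}\le2 .$$
Its weights may otherwise be chosen in any way. This includes minibatches and adaptive resampling from the $M$ points.

### 2.4. The Residuals-RAE weighting scheme

Let $S^{(i)}$ index the $k_{int}$ nearest neighbours of the $i$-th point. Starting from $\lambda_{-1}^{(i)}=1$, the rule of [2] is
$$\lambda_n^{(i)}=\frac\beta{k_{int}}\sum_{j\in S^{(i)}}\frac{|r_n(x_j,t_j)|}{\tilde m_n}+(1-\beta)\lambda_{n-1}^{(i)},\qquad \tilde m_n=\frac1M\sum_j|r_n(x_j,t_j)| .$$
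We clip the gradient at the mean residual:
$$\eta_n=\eta\min\{1,\ \tilde m_n/|\nabla\mathcal L_n(\theta_n)|\}.$$
A step with $\eta_n<\eta$ is called *clipped*.

### 2.5. The iteration in function space

Since the network is linear in $\theta$, we can write $u_{n+1}-u_n=-\eta_n\tilde g_n$, where $\tilde g_n\in H$ is the function with coefficient vector $\nabla\mathcal L_n(\theta_n)$. Define $g_n^M,g_n\in H$ by
$$\langle g_n^M,w\rangle_K=\frac1M\sum_i\lambda_n^{(i)}(r_nR'_{u_n}w)(x_i,t_i),\qquad \langle g_n,w\rangle_K=\operatorname{avg}(\lambda_nr_nR'_{u_n}w).$$
Here $\lambda_n=1$ for standard training. For Residuals-RAE,
$$\lambda_n=(1-\beta)^{n+1}+\beta\sum_{i\le n}(1-\beta)^{n-i}\frac{|r_i|}{m_i},\qquad m_i=\operatorname{avg}|r_i|. \tag{2.3}$$

**Lemma 2.1.** *Fix $J$ and $\delta_1>0$, and put $\nu=100s(d+1)$. Let $\varepsilon$ be small, $W,M\ge\varepsilon^{-\nu}$ and $k_{int}\le\sqrt M$. With probability at least $1-\varepsilon$, the following statements hold for all $n$.*

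*(a) Every admissible step satisfies $\|\tilde g_n-g_n^M\|_K\le\varepsilon^{3s}\mathcal L_n(\theta_n)^{1/2}$.*

*(b) In standard or Residuals-RAE training, suppose that $\|v_i\|_K\le\varepsilon^{-2s}$ for $i\le n$. For Residuals-RAE, suppose also that $m_i\ge\delta_1\omega$ for $i\le n$. Then step $n$ is admissible, and*
$$\|\tilde g_n-g_n\|_K+\big||\nabla\mathcal L_n(\theta_n)|-\|\tilde g_n\|_K\big|+|\tilde m_n-m_n|\le\varepsilon^{3s}.$$

The proof is in Appendix B.

## 3. Training Physics-Informed Neural Networks for the Allen–Cahn Equation

### 3.1. Allen–Cahn Equation

From now on we use the variable $y=x/\varepsilon\in Y=(\mathbb R/2\pi\varepsilon^{-1}\mathbb Z)^d$, so that $R[u]=u_t-\Delta u+f(u)$. Put
$$Q=Y\times[0,T],\qquad V=\omega|Y|,\qquad v^*=u^*-\psi .$$
Then $c\le V\le C\varepsilon^{-d}$. We write $\|\cdot\|_p$ for the unnormalized $L^p(Q)$ norm, and
$$\|w\|_{X_p}=\|w\|_p+\|\nabla w\|_p+\|\nabla^2w\|_p+\|w_t\|_p .$$
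Let $A=(\varepsilon^2-\Delta)^{s/2}$, which is a differential operator, and define
$$\|v\|_H^2=\int_Y|Av|_2^2\,dy,\qquad\text{so that}\qquad \|v\|_K^2=Z\varepsilon^{-2s}|Y|^{-1}\|v\|_H^2. \tag{3.1}$$

For $u=\psi+v$ and $r=R[u]$, we shall use the identity
$$R'_uv=r-r_0+F,\qquad F=f'(u)v-f(u)+f(\psi),\qquad |F|\le C\min(1,v^2). \tag{3.2}$$
The bound on $F$ holds because $f''$, $f'$ and $uf'(u)-f(u)$ are bounded.

**Lemma 3.1.** *Let $p\in\{2,3\}$.*

*(a) For $u\in\psi+H$, we have $c\|R[u]\|_p\le\|u-u^*\|_{X_p}\le C\|R[u]\|_p$.*

*(b) Every space-time derivative of $v^*$, including $v^*$ itself, is $O(e^{-c_0d_\Gamma})$. Moreover, $\int_Ye^{-c_0d_\Gamma}\le CV$.*

*(c) Both $\|v^*\|_2^2$ and $\|\nabla v^*\|_2^2$ lie between $cV$ and $CV$.*

The next lemma replaces convexity of the loss. It corrects the error by a smooth function to produce a descent direction.

**Lemma 3.2.** *Let $p\in\{2,3\}$ and $J\ge C$. Let $u\in\psi+H$ and $r=R[u]$. There is $z\in H$ such that*
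$$\|R'_u(u-u^*-z)-r\|_p\le\tfrac12\|r\|_p,$$
$$\|z\|_H^2\le C\|r\|_p^p,\qquad \|z\|_{X_p}\le C\|r\|_p,\qquad \|z\|_\infty\le C.$$
*The same holds for functions of $t$ alone, with $H$ replaced by $\mathcal P$, with $\psi$ and $u^*$ replaced by a constant $\bar\psi\in[-C_0,C_0]$, and with $f$ replaced by $f-f(\bar\psi)$.*

Both lemmas are proved in Appendix B.

### 3.2. Main Result

**Theorem 3.1.** *There is $\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0]$, then $J\ge J_0(\delta)$, and then $\eta\in(0,\eta_0(\delta,J)]$. Let $\varepsilon\le\varepsilon_0(\delta,J,\eta)$, let $\psi$ satisfy I1–I2, and let $W,M\ge\varepsilon^{-\nu}$ and $k_{int}\le\sqrt M$. With probability at least $1-\varepsilon$, the following statements hold simultaneously.*

*(i) Standard training satisfies*
$$c\,\varepsilon^{-2s}\le\eta\,n_\delta\le C'\varepsilon^{-2s}.$$

*(ii) Residuals-RAE training satisfies*
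$$c\,\omega\varepsilon^{-2s}\le\eta\,n_\delta\le C'\omega\varepsilon^{-2s}.$$
*At most $C'\omega^{-2}/\eta$ of these steps are clipped.*

*(iii) Every admissible scheme satisfies $\eta\,n_\delta\ge c\,\omega\varepsilon^{-2s}$.*

**Remark 3.1.** Since $\omega\ge c\varepsilon^d$, the fraction of clipped steps tends to zero.

**Remark 3.2.** A learning rate of order one is the natural limit for standard training. Take the direction $w=t$, for which $\|w\|_K\le C$. By Lemma A.1, the second derivative of $\frac12\operatorname{avg}r^2$ in this direction is at least $c-C\operatorname{avg}|r|$. Thus a constant learning rate above some $C$ is linearly unstable wherever the loss is small.

### 3.3. Error Analysis

We first estimate the residual along approximate gradient flows. We then show that both training schemes produce such flows.

#### 3.3.1. Bounds on the Residuals

Put $\tau_*=J^{4d+9}$. Throughout this subsection $C\le J\le1/\varepsilon$, with $C$ sufficiently large.

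**Definition 3.1.** Let $p\in\{2,3\}$ and $\bar\tau\le\tau_*$. Let $v:[0,\bar\tau]\to H$ be Lipschitz with $v(0)=0$. Write $\dot v=dv/d\tau$, $u=\psi+v$, $r=R[u]$ and
$$G(w)=\int_Q|r|^{p-2}r\,R'_uw .$$
We call $v$ a *$p$-flow* if
$$\sup_\tau\|r\|_p^p+\int\|\dot v\|_H^2\,d\tau\le CV \tag{3.3}$$
and, for almost every $\tau$ and all $w\in H$,
$$|\langle\dot v,w\rangle_H+G(w)|\le\vartheta(\tau)\big(\|w\|_{X_p}+\|w\|_H\big),\qquad \int\vartheta^2d\tau\le\varepsilon^s. \tag{3.4}$$

Integrals in $\tau$ are over $[0,\bar\tau]$. By (3.3) and Lemma 3.1, $\|v\|_{X_p}+\|v\|_H\le C(\tau_*V)^{1/2}$. For test functions of this size, the time integral of the right side of (3.4) is at most
$$C\tau_*V^{1/2}\varepsilon^{s/2}\le C\varepsilon^{s/4}. \tag{3.5}$$

**Theorem 3.2.** *Every $p$-flow satisfies $\int\|r\|_p^p\,d\tau\le CV$.*

**Proof of Theorem 3.2.** Let $\Pi$ be the $|\cdot|_2$-orthogonal projection onto $\mathcal P$. Lemmas 3.1(b) and A.2 give
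$$\|\Pi v^*\|_H^2\le CV,\qquad \|v^*-\Pi v^*\|_{X_p}^p\le CV/\tau_* .$$
Take $z$ from Lemma 3.2 and set $w=v-\Pi v^*-z$. The inequalities of Hölder and Young give
$$G(w)\ge\tfrac14\|r\|_p^p-CV/\tau_*,\qquad \langle\dot v,z\rangle_H\le\tfrac18\|r\|_p^p+C\|\dot v\|_H^2 .$$
By (3.4),
$$\frac12\frac d{d\tau}\|v-\Pi v^*\|_H^2+\frac18\|r\|_p^p\le C\|\dot v\|_H^2+\frac{CV}{\tau_*}+C\vartheta\,(\tau_*V)^{1/2}.$$
Integrate, and use (3.3) and (3.5). ∎

Now let $p=3$ and $\hat u=u-u^*$. Define a density on $Y$ by
$$\Theta=\mathbf 1_{\{d_\Gamma\le1\}}+\int|A\dot v|_2^2\,d\tau+\int\!\!\int_0^T\big(|\hat u|^3+|\nabla\hat u|^3+|\nabla^2\hat u|^3+|\hat u_t|^3\big)\,dt\,d\tau .$$
By (3.3), Theorem 3.2 and Lemma 3.1(a),
$$\int_Y\Theta\le CV. \tag{3.6}$$
For $J\le h\le1/\varepsilon$, call a point $y_0$ *$h$-good* if $\int_{B(y_0,3h)}\Theta\le h^{-d-3}$. The next theorem shows that this mild smallness forces a much smaller residual.

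**Theorem 3.3.** *If $y_0$ is $h$-good for a $3$-flow, then*
$$\int\!\!\int_{B(y_0,h)\times[0,T]}|r|^3\,dy\,dt\,d\tau\le Ch^{-s/4}.$$

**Proof of Theorem 3.3.** For a ball $B$, write $\|g\|_B^2=\int_B|g|_2^2\,dy$. Let $\|\cdot\|_{X(B)}$ be the $X_3$ norm on $B\times[0,T]$. Put
$$B_i=B(y_0,(2-i/s)h),\quad 0\le i\le s,\qquad \ell=h^{1/2}.$$
Since $h\ge J$, we may take $h$ larger than any fixed constant $C$.

The first term of $\Theta$ shows that $d_\Gamma\ge h-1$ on $B_0$. Hence $r_0$, $\nabla\psi$, $v^*$ and the derivatives of $v^*$ are $O(e^{-ch})$ there. Since $\tau_*\le h^{4d+9}$,
$$\int\big(\|A\dot v\|_{B_0}^2+\|v\|_{X(B_0)}^3\big)d\tau\le Ch^{-d-3}. \tag{3.7}$$
Also $\|v\|_{B_0}\le Ch^{d/6}\|v\|_{X(B_0)}$ by Hölder's inequality.

Take $S_\ell,E_\ell$ from Lemma A.3, and write $g^\sharp=g-S_\ell*g=A(E_\ell*g)$. The map $g\mapsto g^\sharp$ is symmetric and commutes with $A$. Set
$$q=Av^\sharp,\qquad I_i=\sup_\tau\|q\|_{B_i}^2+\int\|v\|_{X(B_i)}^3\,d\tau .$$
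It suffices to prove $I_s\le Ch^{-s/4}$.

*Step 1: a local energy inequality.* Let $\zeta$ be a smooth cutoff at scale $h$. It equals $1$ on $B_{i+1}$ and is supported in the ball halfway between $B_{i+1}$ and $B_i$. Put $\varphi=\zeta^3$ and
$$w_0=E_\ell*(\varphi q),\qquad w_1=\varphi\,(S_\ell*v)+S_\ell*(\varphi v^\sharp),\qquad w_2=E_\ell*\big([\varphi,A]v^\sharp\big).$$
These functions are supported in $B_i$. From $\varphi q=A(\varphi v^\sharp)+[\varphi,A]v^\sharp$ and $Aw_0=(\varphi q)^\sharp$, we obtain
$$w_0+w_1=\varphi v+w_2,\qquad \langle\dot v,w_0\rangle_H=\frac12\frac d{d\tau}\int_Y\varphi|q|_2^2 . \tag{3.8}$$

The function $w_1$ is smooth at scale $\ell$, so $\|w_1\|_H\le C\ell^{-s}\|v\|_{B_0}$. By (3.7),
$$\int|\langle\dot v,w_1\rangle_H|\,d\tau\le Ch^{-s/2+d/6}\tau_*^{1/6}\le Ch^{-s/4}. \tag{3.9}$$

Leibniz's rule gives $[\varphi,A]g=\sum_{|\alpha|<s}\partial^\alpha(\gamma_\alpha g)$, with $\gamma_\alpha$ supported in $\operatorname{supp}\zeta$. Since $\varepsilon\le1/h$, we have $\|\gamma_\alpha\|_{C^2}\le Ch^{|\alpha|-s}$. Moving $\partial^\alpha$ onto $E_\ell$ gives
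$$\|w_2\|_{X_3}\le C(\ell/h)\|v\|_{X(B_i)} .$$

By (3.2),
$$R'_u(\varphi v)=\varphi(r-r_0+F)-2\nabla\varphi\cdot\nabla v-v\Delta\varphi .$$
The $L^3$ norm of $r$ on $B_i\times[0,T]$ is at most $C\|v\|_{X(B_i)}+Ce^{-ch}$. Therefore
$$G(\varphi v+w_2)\ge\tfrac12\|\zeta r\|_3^3-C\|\zeta F\|_3^3-Ch^{-1/2}\|v\|_{X(B_i)}^3-Ce^{-ch}.$$
The function $v$ solves a linear parabolic equation with bounded potential and source $r-r_0$. Lemma A.1, applied to $\zeta v$, gives
$$\|\zeta v\|_{X_3}\le C\|\zeta r\|_3+Ch^{-1}\|v\|_{X(B_i)}+Ce^{-ch}.$$

For $a_0>0$, let $\mathcal M_i(\tau)$ be the measure of the set $\{y\in\operatorname{supp}\zeta:|v(y)|_3>a_0\}$. Since $\sup_t|v(y,t)|\le C|v(y)|_3$,
$$\|\zeta F\|_3^3\le Ca_0^3\|\zeta v\|_3^3+C\mathcal M_i .$$
Fix $a_0$ so small that the first term can be absorbed. Test (3.4) with $w_0+w_1$, integrate from $0$ to an arbitrary time, and use $q(0)=0$. By (3.5), (3.8) and (3.9),
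$$I_{i+1}\le Ch^{-1/2}\int\|v\|_{X(B_i)}^3\,d\tau+C\int\mathcal M_i\,d\tau+Ch^{-s/4}. \tag{3.10}$$
Chebyshev's inequality gives $\mathcal M_0\le C\|v\|_{X(B_0)}^3$. Hence (3.7) and (3.10) imply
$$I_i\le I_1\le Ch^{-d-3}\qquad(i\ge1). \tag{3.11}$$

*Step 2: a large amplitude forces a large gradient.* Let $i\ge1$, and define $\rho$ by
$$\rho^{-s}=h\,(I_i^{1/2}+h^{-s/4}).$$
By (3.11), $ch^{1/s}\le\rho\le h^{1/4}$. We claim that
$$1\le C\rho^{-2s}\|A\dot v\|_{B_0}^2+C\vartheta^2 \tag{3.12}$$
at almost every time at which $\mathcal M_i>0$ and $\|v\|_{X(B_0)}\le h^{s/8}$.

At such a time, choose $y_1\in\operatorname{supp}\zeta$ with $|v(y_1)|_3>a_0$. Then $B(y_1,4\ell)\subset B_i$. Since $Av=q+AS_\ell*v$,
$$\|Av\|_{B(y_1,3\ell)}\le I_i^{1/2}+Ch^{-s/2+d/6+s/8}\le C\rho^{-s}/h .$$
Now use $v=S_\rho*v+E_\rho*Av$ and the inequality $|\cdot|_3\le Ch|\cdot|_2$ on $\mathcal P$. For $|y-y_1|\le2\ell$ and $|\alpha|\le2$, this gives
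$$\rho^{|\alpha|}|\partial^\alpha v(y)|_3\le C\rho^{-d}\int_{B(y,\rho)}|v|_3+C. \tag{3.13}$$
In particular, $|v(y)|_3\le Ch^{s/8}$ for these $y$.

Let $y_2$ maximize $|v(y)|_3e^{-|y-y_1|/\rho}$ over $|y-y_1|\le2\ell$. The maximum exceeds $a_0$, and $\ell/\rho\ge h^{1/4}$, so $|y_2-y_1|\le\ell$. Put $a=|v(y_2)|_3\ge a_0$. Maximality gives $|v|_3\le e^2a$ on $B(y_2,2\rho)$. By (3.13),
$$\rho|\nabla v|_3+\rho^2|\nabla^2v|_3\le Ca\qquad\text{on }B(y_2,\rho). \tag{3.14}$$

Near $y_2$ the equation is thus close to an ordinary differential equation. Put
$$\bar v=v(y_2,\cdot),\qquad \bar\psi=\psi(y_2),\qquad \bar u=\bar\psi+\bar v,\qquad \bar r=\bar v'+f(\bar u)-f(\bar\psi).$$
Grönwall's inequality gives $ca\le\|\bar r\|_{L^3(0,T)}\le Ca$. The last part of Lemma 3.2 provides $\bar w=\bar v-z\in\mathcal P$ with
$$|\bar w|_3\le Ca,\qquad |\bar w|\le|\bar u|+C,\qquad \int_0^T|\bar r|\bar r\,\big(\bar w'+f'(\bar u)\bar w\big)\,dt\ge ca^3 .$$

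Let $\kappa\in(0,1)$ and $y\in B(y_2,\kappa\rho)$. If $h$ is large in terms of $\kappa$, then (3.14) gives
$$\|r(y)-\bar r\|_{L^3(0,T)}+\|u(y)-\bar u\|_{L^\infty(0,T)}\le C\kappa a .$$
Because $f''$ has compact support, $|f'(u)-f'(\bar u)|(1+|\bar u|)\le C|u-\bar u|$. Hence $|(f'(u)-f'(\bar u))\bar w|\le C\kappa a$.

Take $w=\bar w(t)\,\zeta_0((y-y_2)/(\kappa\rho))$, where $\zeta_0\ge0$ is a fixed bump function in the unit ball. Then
$$G(w)\ge(\kappa\rho)^da^3\big(c-C\kappa-C(\kappa\rho)^{-2}\big).$$
Fix $\kappa$ small. Since $\rho$ is large, $G(w)\ge c\rho^da^3$. On the other hand,
$$\|w\|_H\le Ca\rho^{d/2-s},\qquad \|w\|_{X_3}\le Ca\rho^{d/3},$$
and $w$ is supported in $B_0$. Thus (3.4) gives $a^2\le C\rho^{-s}\|A\dot v\|_{B_0}+C\vartheta$, which proves (3.12).

*Step 3: iteration.* By (3.7), the times at which $\|v\|_{X(B_0)}>h^{s/8}$ have measure at most $Ch^{-3s/8}$. We always have $\mathcal M_i\le Ch^d$. Integrating (3.12) therefore gives
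$$\int\mathcal M_i\,d\tau\le Ch^d\big(\rho^{-2s}h^{-d-3}+\varepsilon^s+h^{-3s/8}\big)\le Ch^{-1}I_i+Ch^{-s/4}.$$
By (3.10), $I_{i+1}\le Ch^{-1/2}I_i+Ch^{-s/4}$ for $1\le i<s$. With (3.11), this yields $I_s\le Ch^{-s/4}$. ∎

**Theorem 3.4.** *Every $3$-flow satisfies*
$$\int\operatorname{avg}|r|\,d\tau\le C\,\omega\,\tau_*/J .$$

**Proof of Theorem 3.4.** Let $h_j=2^jJ$ for $0\le j\le j_1$, where $j_1$ is the largest index with $h_j\le1/\varepsilon$. Let $U_j$ be the set of points that are not $h_j$-good, and put $U_{j_1+1}=Y$. By (3.6) and bounded overlap, an $h_j/2$-separated subset of $U_j$ has at most $Ch_j^{d+3}V$ points for $j\le j_1$.

In particular, $|U_0|\le CJ^{2d+3}V$. Hölder's inequality and Theorem 3.2 give
$$\int\!\!\int_{U_0\times[0,T]}|r|\le C(\tau_*J^{2d+3}V)^{2/3}V^{1/3}=CV\tau_*/J .$$

The rest of $Y$ is covered by the sets $U_{j+1}\setminus U_j$, $0\le j\le j_1$. Each of them is covered by at most $Ch_j^{d+3}V$ balls of radius $h_j$ with $h_j$-good centres. For $j=j_1$ this holds because $h_{j_1}>1/(2\varepsilon)$. By Theorem 3.3 and Hölder's inequality, these sets contribute at most
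$$C\sum_jh_j^{d+3}V(\tau_*h_j^d)^{2/3}h_j^{-s/12}\le CV\tau_*^{2/3}\le CV\tau_*/J .$$
Here we used $s/12\ge2d+4$. Dividing by $|Q|$ completes the proof. ∎

#### 3.3.2. Descent of the Discrete Iteration

We now work on the event of Lemma 2.1, and $\|\cdot\|$ denotes $\|\cdot\|_K$. Put
$$\chi_n=u_{n+1}-u_n,\qquad \xi_n=\tilde g_n-g_n,\qquad n_{\max}=\lfloor\varepsilon^{-3s}\rfloor .$$
For standard training, set $p=2$, $c_n=1$ and $n_1=n_{\max}$. For Residuals-RAE, set $p=3$ and
$$c_n=\beta\sum_{i\le n}\frac{(1-\beta)^{n-i}}{m_i},\qquad n_1=\min\big(n_{\max},\ \inf\{n:m_n<\delta_1\omega\}\big).$$

**Theorem 3.5.** *Let $\eta\le\eta_0(J,\delta_1)$ and let $\varepsilon$ be small. For both schemes and all $n\le n_1$,*
$$\operatorname{avg}|r_n|^p+\sum_{i<n}\frac{\|\chi_i\|^2}{\eta_ic_i}\le C\omega. \tag{3.15}$$
*Assign to step $n<n_1$ the duration $\sigma_n=\eta_nc_n\varepsilon^{2s}/(ZT)$. The piecewise linear interpolation of $(v_n)$, stopped at $\tau_*$ if it lasts longer, is a $p$-flow.*

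*For Residuals-RAE and $n<n_1$, step $n$ is admissible, $\beta\le c_nm_n\le2$, and $\operatorname{avg}|r(\tau)|\ge m_n/2$ during the step. If the step is clipped, then $\|\chi_n\|\ge\eta m_n/2$.*

**Proof of Theorem 3.5.** Let $\Phi_n=\operatorname{avg}|r_n|^p/p$. By I1, $\Phi_0+m_0\le C\omega$. We prove (3.15) by induction, together with $\Phi_n\le\Phi_0+\omega$ and the other claims about individual steps.

The induction hypothesis gives $\|v_n\|^2\le n\sum_{i<n}\|\chi_i\|^2\le C'n\le\varepsilon^{-4s}$. Thus Lemma 2.1(b) applies to step $n<n_1$, and $\|\xi_n\|\le\varepsilon^{3s}$. By (2.2),
$$\|r_{n+1}-r_n\|_\infty\le C'\|\chi_n\|,\qquad \|r_{n+1}-r_n-R'_{u_n}\chi_n\|_\infty\le C'\|\chi_n\|^2. \tag{3.16}$$

*Standard training.* Since $g_n=-\chi_n/\eta-\xi_n$, for small $\eta$ we have
$$\Phi_{n+1}-\Phi_n\le\langle g_n,\chi_n\rangle_K+C'\|\chi_n\|^2\le-\|\chi_n\|^2/(2\eta)+\eta\varepsilon^{6s}.$$
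Summation closes the induction.

*Residuals-RAE.* The clipping rule and Lemma 2.1(b) give $\|\chi_n\|\le2\eta m_n$. They also give $\|\chi_n\|\ge\eta m_n/2$ for a clipped step. For small $\eta$, (3.16) then implies
$$\|r_{n+1}-r_n\|_\infty\le\beta m_n/4 . \tag{3.17}$$
The same bound holds along the segment from $u_n$ to $u_{n+1}$.

Put $\gamma=1-\beta/2$. By (3.17), $(1-\beta)^{n-i}m_n/m_i\le\gamma^{n-i}$, and hence $\beta\le c_nm_n\le2$. Replacing each $|r_i|$ in (2.3) by $|r_n|$ and using (3.16) gives
$$\Big\|\frac{\lambda_n}{c_n}-|r_n|\Big\|_\infty\le b_n:=C'\gamma^nm_0+C'\sum_{i<n}\gamma^{n-i}\|\chi_i\|. \tag{3.18}$$
We also have $\gamma^{n-i}m_n\le(1-\beta/4)^{n-i}m_i$. The Cauchy–Schwarz inequality therefore yields
$$\sum_{i\le n}m_ib_i^2\le C'm_0^3+C'\sum_{i<n}m_i\|\chi_i\|^2. \tag{3.19}$$

Since $m_n\ge\delta_1\omega$ and $\Phi_n\le C\omega$,
$$\operatorname{avg}r_n^2\le(3m_n\Phi_n)^{1/2}\le C'm_n .$$
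For real $a,b$, we have $\frac13|a+b|^3\le\frac13|a|^3+|a|ab+(|a|+|b|)b^2$. Combining these facts with (3.16)–(3.18) gives
$$\begin{aligned}\Phi_{n+1}-\Phi_n&\le c_n^{-1}\langle g_n,\chi_n\rangle_K+C'm_n\big(b_n\|\chi_n\|+\|\chi_n\|^2\big)\\&\le-m_n\|\chi_n\|^2\Big(\frac1{2\eta_n}-\frac1{8\eta}-C'\Big)+C'\eta\,m_n(b_n^2+\varepsilon^{6s}).\end{aligned}$$
Sum this inequality, use (3.19), and take $\eta$ small. We obtain
$$\Phi_{n+1}+\frac14\sum_{i\le n}\frac{m_i\|\chi_i\|^2}{\eta_i}\le\Phi_0+C'\eta(m_0^3+\varepsilon^{3s})\le\Phi_0+\omega .$$
This closes the induction. It also shows that $\sum_{n<n_1}(b_n^2+\|\chi_n\|^2)\le C'$. The last bound holds for standard training too, with $b_n=0$.

*The interpolated curve.* By (3.1) and (3.15),
$$\int\|\dot v\|_H^2\,d\tau\le|Q|\sum_n\frac{\|\chi_n\|^2}{\eta_nc_n}\le CV.$$
The bound on $\|r\|_p^p$ extends to the segments. For $p=3$ this follows from (3.17). For $p=2$ it follows from $C'\|\chi_n\|^2\le C'\eta\omega\le\omega$. Hence (3.3) holds, with a constant independent of $J$ and $\delta_1$. Inequality (3.17) also gives $\operatorname{avg}|r(\tau)|\ge m_n/2$.

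During step $n$,
$$\langle\dot v,w\rangle_H=-\int_Q\frac{\lambda_n}{c_n}r_nR'_{u_n}w-\frac{\eta_n}{\sigma_n}\langle\xi_n,w\rangle_H .$$
The integral differs from $G(w)$ by at most
$$C'(b_n+\|\chi_n\|)\int_Q(1+|r_n|^{p-1})\big(|R'_{u_n}w|+|w|\big).$$
Moreover, $\eta_n/\sigma_n\le C\varepsilon^{-2s}$ and $\|\xi_n\|_H\le\|\xi_n\|$. So the first part of (3.4) holds with
$$\vartheta=C'\varepsilon^{-d}(b_n+\|\chi_n\|)+C\varepsilon^s .$$
Since $\sigma_n\le C'\varepsilon^{2s-d}$, we get $\int\vartheta^2d\tau\le C'\varepsilon^{2s-3d}\le\varepsilon^s$. ∎

#### 3.3.3. Bounds on the Number of Steps

**Proof of Theorem 3.1.** *An accurate approximation has a large norm.* Let $v\in H$ satisfy $\|v-v^*\|_2\le\delta_0\|v^*\|_2$. By Lemma 3.1,
$$cV\le\|\nabla v^*\|_2^2=\int_Q\nabla v\cdot\nabla v^*+\int_Q(v-v^*)\Delta v^*\le CV^{1/2}\|\nabla v\|_2+C\delta_0V .$$
For small $\delta_0$, this gives $\|\nabla v\|_2^2\ge cV$. Fourier interpolation gives $\|\nabla v\|_2\le\|v\|_2^{1-1/s}\|Av\|_2^{1/s}$. We also have $\|v\|_2^2\le CV$ and $\|Av\|_2\le C\|v\|_H$. Hence $\|v\|_H^2\ge cV$, that is,
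$$\|v\|^2\ge c\,\omega\varepsilon^{-2s}. \tag{3.20}$$
For the lower bounds we may assume $n_\delta\le n_{\max}$, since otherwise they hold for small $\varepsilon$.

*Proof of (iii).* Write $\mathcal L=\mathcal L_n(\theta_n)$. The functions $r_0$ and $F$ in (3.2) are bounded, and the weights have mean at most $2$. Therefore
$$\langle g_n^M,v_n\rangle_K\ge\mathcal L-C,\qquad \|g_n^M\|^2\le C'\mathcal L .$$
Suppose $\|v_n\|\le\varepsilon^{-3s}$. For small $\eta$, Lemma 2.1(a) gives
$$\|v_{n+1}\|^2\le\|v_n\|^2+\eta_n\big(-2\mathcal L+C+2\mathcal L^{1/2}+C'\eta\mathcal L\big)\le\|v_n\|^2+C\eta .$$
By induction, $\|v_n\|^2\le C\eta n$ for $n\le n_{\max}$. Comparison with (3.20) proves (iii).

*Proof of (i).* By (3.15),
$$\|v_n\|^2\le n\sum_{i<n}\|\chi_i\|^2\le C\eta n\omega .$$
Comparison with (3.20) gives the lower bound.

The interpolated curve reaches $\tau_*$ after $\lceil ZT\tau_*\varepsilon^{-2s}/\eta\rceil<n_{\max}$ steps. By Theorem 3.2, there is a time at which $\operatorname{avg}r^2\le C\omega/\tau_*$. By (3.15) and (3.16), the preceding iterate satisfies
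$$\operatorname{avg}r_n^2\le(C/\tau_*+C'\eta)\,\omega .$$
By Lemma 3.1, its relative error is at most $\delta$ when $J$ is large and then $\eta$ is small. This gives the upper bound.

*Proof of (ii).* Let $\delta_1=c\delta^4$ with $c$ small. Suppose the first $n_1$ steps had total duration at least $\tau_*$. Then $\operatorname{avg}|r|\ge\delta_1\omega/2$ on $[0,\tau_*]$. This contradicts Theorem 3.4 when $J>C/\delta_1$.

Theorem 3.4 therefore applies to all these steps, and
$$\sum_{n<n_1}\eta_n=ZT\varepsilon^{-2s}\sum_{n<n_1}\frac{\sigma_n}{c_n}\le C\varepsilon^{-2s}\int\operatorname{avg}|r|\,d\tau\le C'\omega\varepsilon^{-2s}.$$
This bounds the number of unclipped steps by $C'\omega\varepsilon^{-2s}/\eta$.

Each clipped step contributes at least $c\eta(\delta_1\omega)^3$ to the sum in (3.15). So there are at most $C'\omega^{-2}/\eta$ clipped steps. Since $\omega\ge c\varepsilon^d$, it follows that
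$$n_1\le C'\omega\varepsilon^{-2s}/\eta<n_{\max}.$$
Consequently $m_{n_1}<\delta_1\omega$. By (3.15),
$$\operatorname{avg}r_{n_1}^2\le\big(m_{n_1}\operatorname{avg}|r_{n_1}|^3\big)^{1/2}\le C\delta_1^{1/2}\omega .$$
By Lemma 3.1, the relative error is at most $C\delta_1^{1/4}\le\delta$. Thus $n_\delta\le n_1$, which proves the upper bound. All steps before $n_1$ are admissible, so (iii) gives the lower bound. ∎

### 3.4. Examples

Let $f(u)=u^3-u$ on $[-2,2]$.

**A smooth interface.** Let $\Gamma$ be the boundary of a fixed smooth domain, and let $\psi=\tanh(\phi/(2\varepsilon))$. Here $\phi$ is smooth, equals the signed distance near $\Gamma$, and does not vanish elsewhere. This is the profile used in the two-dimensional Allen–Cahn experiment of [2]. In the layer,
$$R[\psi]=\tfrac12(\psi^3-\psi)+O(\varepsilon),$$
and the same expansion holds for the scaled derivatives. Thus I1–I2 hold with $\omega\asymp\varepsilon$. Residuals-RAE reduces the number of steps by a factor of order $1/\varepsilon$.

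**A small nucleus.** Let $\Gamma=\{0\}$ and $\psi=-1+\phi(x/\varepsilon)$. Here $\phi$ is a fixed smooth function with compact support, $0\le\phi\le2$, and $R[\psi]\not\equiv0$. Then I1–I2 hold with $\omega\asymp\varepsilon^d$, and the gain is of order $\varepsilon^{-d}$.

## 4. Conclusion

We have determined the effect of residual weights on the training cost of a random Fourier feature PINN for the Allen–Cahn equation.

- Standard training needs $\Theta(\varepsilon^{-2s})$ steps, and Residuals-RAE needs $\Theta(\omega\varepsilon^{-2s})$ steps.
- No admissible weighting or resampling rule improves on Residuals-RAE by more than a constant factor.
- The full gain is attained because the residual stays concentrated during training (Theorems 3.3 and 3.4), although the updates are nonlocal and the loss is nonconvex.

The lower bounds concern gradient steps with a bounded learning rate, and they do not apply to momentum or preconditioning. Trained hidden layers, final times that grow as $\varepsilon\to0$, and the Cahn–Hilliard equation are not covered.

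## Appendix A. Auxiliary results

**Lemma A.1 (linear parabolic estimate).** *Let $p\in\{2,3\}$, let $b$ be measurable with $|b|\le\|f'\|_\infty$, and let $w_t-\Delta w+bw=g$ on $Q$ with $w(\cdot,0)=0$. Then*
$$\|w\|_{X_p}\le C\|g\|_p,\qquad \|w\|_\infty\le C\|g\|_\infty .$$

Duhamel's formula and Grönwall's inequality bound $\|w\|_p$ and $\|w\|_\infty$. The derivatives are bounded by summing the local $L^p$ estimates [18, Ch. IV] over unit cubes. The constant is therefore independent of the size of $Y$.

**Lemma A.2 (polynomials; see [19, Ch. 5]).** *For $w\in\mathcal P$, we have $|w|_3\le CJ|w|_2$. For smooth $w$ with $w(0)=0$ and every $k\ge0$,*
$$\|w-\Pi w\|_{C^1[0,T]}\le C_kJ^{-k}\|w\|_{H^{k+3}(0,T)} .$$

**Lemma A.3 (local parametrix).** *For $1\le\ell\le1/\varepsilon$, there are even functions $S_\ell,E_\ell$ supported in $B(0,\ell)$ such that $g=S_\ell*g+E_\ell*Ag$. They satisfy*
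$$|\partial^\alpha S_\ell|\le C_\alpha\ell^{-d-|\alpha|},$$
$$\|\partial^\alpha E_\ell\|_{L^1}\le C\ell^{s-|\alpha|}\ \ (|\alpha|<s),\qquad \|\partial^\alpha E_\ell\|_{L^2}\le C\ell^{s-|\alpha|}\ \ (|\alpha|\le2).$$

**Proof of Lemma A.3.** Let $\zeta_0$ be an even smooth cutoff in the unit ball, equal to $1$ near $0$. The symbols
$$(1-\zeta_0(\xi))(\varepsilon^2\ell^2+|\xi|^2)^{-s/2}$$
have order $-s$, uniformly for $\varepsilon\ell\le1$. Their kernels are uniformly smooth away from $0$. Their derivatives of order less than $s$ are locally integrable [20, Ch. VI], and those of order at most $2$ are square integrable.

Let $E$ be the kernel multiplied by $\zeta_0$. Then $(\varepsilon^2\ell^2-\Delta)^{s/2}E$ is the Dirac mass minus a uniformly smooth function $S$ supported in the unit ball. Set $E_\ell=\ell^{s-d}E(\cdot/\ell)$ and $S_\ell=\ell^{-d}S(\cdot/\ell)$. ∎

**Lemma A.4 (Owen [17]).** *The mean of a square integrable function over $M\ge2$ Latin hypercube points is unbiased. Its variance is at most $(M-1)^{-1}$ times the variance of the function.*

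## Appendix B. Proofs of the lemmas

**Proof of Lemma 2.1.** In this proof we use the original variables $(x,t)$.

*Frequencies.* Let $\tilde\mu$ be the empirical law of the frequencies, symmetrized under $k\mapsto-k$. Put
$$\Xi=\sum_k(1+|k|)^4(\tilde\mu_k-\mu_k)^2/\mu_k .$$
With probability at least $1-CW^{-1/2}$, no frequency exceeds $W^{1/s}$ in modulus. In that case the terms with $|k|>W^{1/s}$ sum to at most $C/W$. The other terms have total expectation at most $CW^{(d+4)/s-1}\le CW^{-1/2}$. Hence $\Xi\le CW^{-1/4}$ with probability at least $1-CW^{-1/4}$.

The chain rule gives
$$\mathcal F_k\tilde g_n=(\tilde\mu_k/\mu_k)\,\mathcal F_kg_n^M,\qquad |\nabla\mathcal L_n(\theta_n)|^2=\langle g_n^M,\tilde g_n\rangle_K .$$
Testing the definition of $g_n^M$ with $P_j(t)e^{ik\cdot x}$ gives
$$|\mathcal F_kg_n^M|_2\le C'\mu_k(1+|k|)^2M^{-1}\sum_i\lambda_n^{(i)}|r_n(x_i,t_i)| .$$
It follows that
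$$\big||\nabla\mathcal L_n(\theta_n)|-\|\tilde g_n\|_K\big|\le\|\tilde g_n-g_n^M\|_K\le C'\,\Xi^{1/2}M^{-1}\sum_i\lambda_n^{(i)}|r_n(x_i,t_i)| . \tag{B.1}$$
The Cauchy–Schwarz inequality now proves (a).

*Collocation points.* Divide $\Omega$ into $\lceil M^{1/(4d+4)}\rceil^{d+1}$ equal boxes. By Lemma A.4, the squared deviations of their empirical frequencies have expected sum at most $1/(M-1)$. So, with probability at least $1-2M^{-1/4}$, every box frequency has relative error at most $CM^{-1/8}$.

Each box then contains more than $\sqrt M$ points. Put $\iota=CM^{-1/(4d+4)}\le C\varepsilon^{25s}$. The neighbours of each point lie within distance $\iota$ of it. The quadrature error of every Lipschitz function is at most $\iota$ times its $W^{1,\infty}$ norm.

Assume the hypotheses of (b) and put $\Lambda=\varepsilon^{-3s}$. By (2.2), $\Lambda$ bounds the $W^{1,\infty}$ norms of $r_i$ and of $R'_{u_i}w$, for $i\le n$ and $\|w\|_K\le1$. For Residuals-RAE it also bounds $1/m_i$. We obtain in turn
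$$|\tilde m_i-m_i|\le\iota\Lambda,\qquad \max_j|\lambda_n^{(j)}-\lambda_n(x_j,t_j)|\le C\iota\Lambda^4,\qquad \|g_n^M-g_n\|_K\le C\iota\Lambda^6 .$$
The errors in the weights do not accumulate, because the moving average is a convex combination. Since $\operatorname{avg}\lambda_n=1$, the discrete weights have mean at most $2$. Together with (B.1), these bounds prove (b). ∎

**Proof of Lemma 3.1.** The difference $u-u^*$ solves a linear equation with bounded potential, zero initial value and source $R[u]$. So Lemma A.1 gives (a).

A maximal $2$-separated subset of $\Gamma/\varepsilon$ has at most $CV$ points. Hence $|\{d_\Gamma\le l\}|\le Cl^dV$ for $l\ge1$, which bounds the integral in (b).

The function $d_\Gamma$ is $1$-Lipschitz on $Y$. The heat semigroup therefore preserves bounds by multiples of $e^{-c_0d_\Gamma}$ on $[0,T]$. The function $v^*$ solves a linear equation with bounded potential and source $-r_0$, so it obeys such a bound. Each spatial derivative of $u^*$ solves a linear equation with potential $f'(u^*)$. Its source consists of products of lower derivatives with bounded coefficients. Induction and I1 give the bounds for spatial derivatives, and the equation then gives those for time derivatives.

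By (b), $\nabla v^*=-t\nabla r_0+O(t^2e^{-c_0d_\Gamma})$. Integrating over a short fixed time interval and using I2 gives $\|\nabla v^*\|_2^2\ge cV$. The inequality $\|\nabla v^*\|_2^2\le\|v^*\|_2\|\Delta v^*\|_2$ and (b) complete the proof of (c). ∎

**Proof of Lemma 3.2.** Put $\hat u=u-u^*$ and $N=f'(u)\hat u-f(u)+f(u^*)$, so that $R'_u\hat u=r+N$. As in (3.2), $|N|\le C\min(1,\hat u^2)$. Hence $|N|\le C|\hat u|$ and $N^2\le C|\hat u|^p$.

For any first derivative $\partial$ in space or time,
$$\partial N=f''(u)\,\hat u\,(\partial\hat u+\partial u^*)-\big(f'(u)-f'(u^*)\big)\partial u^* .$$
The functions $f''(u)\hat u$ and $\partial u^*$ are bounded. Thus $|\partial N|\le C(|\partial\hat u|+|\hat u|)$.

Let $R'_uz_1=N$ with $z_1(\cdot,0)=0$, and put $N_1=N-f'(u)z_1=(\partial_t-\Delta)z_1$. By Lemma A.1, $z_1$ is bounded. Therefore
$$|\partial N_1|\le C\big(|\hat u|+|\partial\hat u|+|z_1|+|\partial z_1|\big).$$
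Lemmas A.1 and 3.1(a) now give
$$\|N_1\|_\infty\le C,\qquad \|N_1\|_2^2\le C\|r\|_p^p,\qquad \|N_1\|_{W^{1,p}(Q)}\le C\|r\|_p .$$

Reflect $N_1$ across $t=0$ and $t=T$, and mollify it in space and time at a small scale $\sigma$. Let $z_2$ solve the heat equation with this source and zero initial value. Then
$$\|z_1-z_2\|_{X_p}\le C\sigma\|r\|_p,\qquad \|z_2\|_{W^{k,q}(Q)}\le C_{k,\sigma}\|N_1\|_q\quad(q=2,p,\infty).$$
For the second bound, spatial derivatives fall on the source, and time derivatives are read from the equation.

Set $z=\Pi z_2$. Lemma A.2 gives
$$\|z_1-z\|_{X_p}\le(C\sigma+C_\sigma/J)\|r\|_p .$$
We have $R'_u(\hat u-z)-r=R'_u(z_1-z)$. Fixing $\sigma$ small and then taking $J$ large proves the first inequality. The bound on $\|z\|_H$ holds because $\Pi$ is a contraction for $|\cdot|_2$. The remaining two bounds follow from Lemma A.2. For functions of $t$ alone, the proof is the same with the spatial variable omitted. ∎
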